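# A Half-Space Covering Threshold for Coverage-Constrained Sequential Model Confidence Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhu (2026) compare conformal pipelines by projecting a rectangle of confidence sequences onto a constrained argmin, with a guarantee that needs no stationarity. We ask how much sooner any other rule with that guarantee can exclude a pipeline. For i.i.d. data at distance $\Delta\downarrow0$ from the coverage boundary, the answer is governed by a threshold $\Lambda$, obtained by optimizing a union bound over half-spaces. A polyhedral projection rule succeeds once the sample size exceeds $8\Lambda/\Delta^2$, and the constant 8 is sharp. No valid rule succeeds at sample sizes below $c\kappa\Lambda/\Delta^2$. Here $c$ is universal, and $\kappa$ measures nondegeneracy of the miss indicators. For independent, block-independent and finite-regime laws, $\kappa$ is bounded below regardless of the numbers of pipelines and constraints. A second lower bound does not involve $\kappa$. The proofs hide a prescribed displacement of the average conditional risk inside exactly i.i.d. data, using the coupling behind the recent solution of Talagrand's convexity problem.

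## 1 Introduction

A library of $M$ conformal pipelines can be compared by asking which is cheapest among those that meet $R$ coverage constraints. Li and Zhu (2026) impose these constraints on $\Gamma_t$, the vector of conditional excess miscoverage risks averaged up to time $t$. Writing $\mathcal M^\star(\Gamma_t)$ for the set of constrained optimizers, they require model sets with

$$
\mathbb P\big(\forall t\ge1:\ \mathcal M^\star(\Gamma_t)\subseteq\widehat{\mathcal S}_t\big)\ge1-\delta \tag{1}
$$

under every law of the data. Their procedure, CC-SMCS, uses one confidence sequence per coordinate. Apart from a $\log t$ term, it resolves margins of size $\Delta$ in order $\log(MR/\delta)/\Delta^2$ rounds. Their two-candidate example shows that the exponent of $\Delta$ cannot be improved in general.

That example does not tell us how much the rectangle loses on a given library. A joint region can combine evidence across pipelines, and a valid rule need not come from a convex region at all. The hypothesis to be rejected is itself nonconvex. A pipeline is optimal only if each cheaper competitor violates some constraint, and these constraints can be chosen in up to $R^{M-1}$ ways. If only i.i.d. laws had to be covered, a statistic such as $\chi^2$ could reject this hypothesis long before any union bound does.

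We show that requirement (1) removes this advantage, even when the data really are i.i.d. Replacing coordinates by linear combinations of coordinates is essentially the only improvement available.

**Contributions.**

1. We define a covering threshold and show that it determines the optimal sample size of every nonsingular local instance within a factor $O(1/\kappa)$. The implied constant does not depend on $M$, $R$, $\delta$ or the margins.
2. We give a lower bound that holds under arbitrary dependence between pipelines, for excluding strictly feasible ones. If half-spaces improve on the Bonferroni rate by a factor $g$, then no valid rule improves on it by more than $O(g^2)$.
3. We construct nonstationary processes that produce i.i.d. data while steering $\Gamma_n$. One of them makes $\Gamma_n$ deviate from the marginal mean twice as far as the sample mean does, which shows that our upper constant is sharp.

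## 2 Related Work

**Model confidence sets and lower bounds.** Model confidence sets are due to Hansen et al. (2011), and their sequential form to Arnold et al. (2026). The lower bound of Li and Zhu changes measure between two i.i.d. laws, as in best-arm identification (Garivier and Kaufmann, 2016). Such arguments see only the nearest null point and can miss our threshold by a factor of order $M$. Shihab and Habib (2026) and Zhang (2027) prove that logarithmic penalties are necessary when all coordinates must be covered simultaneously, which a model set need not do. For convex hypotheses in standard observation schemes, linear tests are known to be nearly optimal (Goldenshluger et al., 2015).

**Testing without identical distributions.** Garg et al. (2023) use point masses to show that testing uniformity of an average distribution needs linearly many samples. Point masses force $\Gamma_n$ to equal the sample mean, which in our problem typically lies outside the null set. Wu (2027) builds nulls that imitate a change by switching a hidden witness. Drifts that are invisible in the observed filtration also appear in Kyle (1985).

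**Gaussian convexity.** Hua, Song and Tudose (2026) solved Talagrand's convexity problem using a log-concave softmax coupling. We borrow that coupling and its variational construction. Ercan (2026) shows that a compact set meeting all convex sets of Gaussian measure one half carries a law dominated by the Gaussian in convex order. Half-space covers appear in Talagrand (2010). Lemma A.4 combines these ideas and tracks the dependence on $\delta$.

The stochastic calculus in Lemma A.5 is the standard Föllmer construction; see Eldan and Mikulincer (2020) and the related argument of Song (2026). The cosine-squared density in Lemma A.3 is used in discrepancy theory by Guo et al. (2026), who credit Smirnov and Vershynin. To our knowledge, the realization theorem in Section 5.3 and the resulting statistical characterization are new.

## 3 Setup and Target

We take fixed costs and unit exposures, and put $d=MR$. Let $B_{mrt}$ indicate that pipeline $m$ misses under constraint $r$ at time $t$, and let $\tau_r$ be the tolerated rate. The vector $X_t=(B_{mrt}-\tau_r)_{m,r}$ takes values in a finite set $\mathcal X\subset\mathbb R^d$. For a filtration $(\mathcal G_t)$ to which it is adapted, define

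$$
\Gamma_t=\frac1t\sum_{i=1}^t\mathbb E[X_i\mid\mathcal G_{i-1}].
$$

For $\gamma\in\mathbb R^d$, let $\mathcal M^\star(\gamma)$ be the set of cheapest pipelines among those with $\gamma_{mr}\le0$ for all $r$.

**Definition 3.1 (Valid rule).** A rule computes $\widehat{\mathcal S}_t\subseteq[M]$ from $X_1,\dots,X_t$ and an independent random seed. It is *valid* if (1) holds for every law on $\mathcal X^{\mathbb N}$ with its natural filtration.

Our lower bounds use only this requirement. The rule in our upper bound satisfies (1) for every filtration.

### 3.1 Local instances

Fix a law $P_0$ on $\mathcal X$ with mean $\gamma^0$ and nonsingular covariance $\Sigma$. Call coordinate $i$ *tight* if $\gamma_i^0=0$. The data are i.i.d. from a law $P_\Delta$ with mean $\gamma^0+\Delta\theta$, where $P_\Delta\to P_0$ as $\Delta\downarrow0$.

The task is to exclude a set $E$ of pipelines, none of which is optimal under $P_\Delta$. Taking all non-optimal pipelines gives oracle recovery. For $s>0$, put $n=\lfloor s/\Delta^2\rfloor$ and

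$$
\beta(s)=\limsup_{\Delta\downarrow0}\ \sup_{\text{valid rules}}\ \mathbb P_{P_\Delta}\big(\widehat{\mathcal S}_n\cap E=\varnothing\big).
$$

The supremum includes rules designed with knowledge of $P_\Delta$ and $n$. The local null set is

$$
K=\{x\in\mathbb R^d:\ \mathcal M^\star(\gamma^0+\Delta x)\cap E\ne\varnothing\ \text{ for all small }\Delta>0\}.
$$

Membership depends only on which tight coordinates of $x$ are positive. Hence $K$ is a cone contained in the closure of its interior, and "small" is uniform over bounded sets of $x$.

### 3.2 The threshold and the nondegeneracy constant

For a closed half-space $A$, let $\rho(A)=\min_{x\in A}|\Sigma^{-1/2}(x-\theta)|$.

**Definition 3.2 (Covering threshold).** $\Lambda$ is the infimum of all $u>0$ for which finitely many closed half-spaces $A_k$ cover $K$ and satisfy

$$
\sum_k\exp\{-u\,\rho(A_k)^2\}\le\delta .
$$

**Definition 3.3 (Nondegeneracy).** $\kappa$ is the supremum of all $a\ge0$ for which $X\sim P_0$ can be coupled with a finite vector $\varepsilon$ of independent fair signs so that, for some matrix $L$,

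$$
\mathbb E[X\mid\varepsilon]=\gamma^0+L\varepsilon,\qquad LL^\top\succeq a\Sigma .
$$

Thus $\kappa\le1$ is the fraction of the variance, in every direction, that independent coin flips can explain linearly.

**Proposition 3.4.**

- (a) Always $\kappa>0$.
- (b) For independent blocks of coordinates, $\kappa$ is at least the smallest of the block constants.
- (c) Suppose the misses are conditionally independent given a latent regime with $q$ states, each of probability at least $\pi_0$. If all conditional miss probabilities lie in $[\eta,1-\eta]$, then $\kappa\ge\min\{\pi_0/q,\,4\eta^2\}$.

## 4 Polyhedral Sequential Model Confidence Sets

Choose directions $a_k\in\mathbb R^d$, stakes $\lambda_k>0$ and levels $\delta_k$ with $\sum_k\delta_k\le\delta$. Put $y_k(x)=\lambda_k\langle a_k,\gamma^0-x\rangle$, with stakes small enough that $y_k>-1$ on $\mathcal X$. Define

$$
\mathcal C_t=\Big\{\gamma:\ \sum_{i\le t}\log\big(1+y_k(X_i)\big)-t\,y_k(\gamma)<\log\frac1{\delta_k}\ \text{ for all }k\Big\},
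\qquad
\widehat{\mathcal S}_t=\bigcup_{\gamma\in\mathcal C_t}\mathcal M^\star(\gamma). \tag{2}
$$

Validity follows from the usual supermartingale argument (Howard et al., 2021). Since $y_k$ is affine and $(1+z)e^{-z}\le1$, the process $e^{-t y_k(\Gamma_t)}\prod_{i\le t}(1+y_k(X_i))$ is a nonnegative supermartingale. Ville's inequality and a union bound give $\Gamma_t\in\mathcal C_t$ for all $t$ with probability at least $1-\delta$. Coordinate directions give a rectangle, as in CC-SMCS.

## 5 Theoretical Guarantees

Throughout, $\delta\in(0,1/4]$ and $c>0$ is a universal constant. Proofs are in Appendix A.

### 5.1 The optimal sample size

**Theorem 5.1.** For every local instance:

- (a) If $s>8\Lambda$, there are rules of the form (2) with $\liminf_{\Delta\downarrow0}\mathbb P_{P_\Delta}(\widehat{\mathcal S}_n\cap E=\varnothing)\ge1-\delta$.
- (b) If $s<c\kappa\Lambda$, then $\beta(s)\le\sqrt\delta$.

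The constant 8 cannot be replaced by a smaller one.

On any family of laws with $\kappa$ bounded below, the optimal sample size is therefore of order $\Lambda/\Delta^2$. The constants are uniform in the library, the margins and the confidence level.

### 5.2 Arbitrary dependence

Suppose that every pipeline in $E$ is strictly feasible under $P_0$, and that $\theta_i\le-\zeta<0$ at every tight coordinate. Covering $K$ by the half-spaces $\{x_i\ge0\}$, for tight $i$, gives

$$
\Lambda\le\Lambda_\square:=\frac{\bar v\log(MR/\delta)}{\zeta^2},\qquad \bar v=\max_i\Sigma_{ii}.
$$

This is the Bonferroni rate of CC-SMCS without its $\log t$ term.

**Theorem 5.2.** Under these conditions, $\beta(s)\le\sqrt\delta$ whenever $s<c\,\Lambda^2/\Lambda_\square$.

So if $\Lambda=\Lambda_\square/g$, no valid rule succeeds below $c\Lambda_\square/g^2$, however small $\kappa$ is.

### 5.3 What nonstationarity can hide

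Both lower bounds rest on the next result. Let $\mathcal V$ be the closure of the set of matrices

$$
\Sigma^{-1/2}\,\mathbb E[\operatorname{Cov}(X\mid H)]\,\Sigma^{-1/2}, \tag{3}
$$

where $X\sim P_0$ and $H$ is any finite-valued variable coupled with $X$. Note that $I\in\mathcal V$. Let $\mathbb W$ be Wiener measure on paths $[0,1]\to\mathbb R^d$.

**Theorem 5.3 (Realization).** On a filtered probability space, let $W$ be a $d$-dimensional Brownian motion. Let $Z$ be a continuous adapted process with law $\nu\ll\mathbb W$. Let $\sigma_t$ be adapted, piecewise continuous, symmetric and positive semidefinite, with $\sigma_t^2\in\mathcal V$. Put

$$
D=Z_1-\int_0^1\sigma_t\,dW_t .
$$

For every $\eta>0$ and all small $\Delta$, an extension of the space carries data $X_1,\dots,X_n$ and a filtration $(\mathcal G_t)$ such that:

- (i) the data are generated from the path $Z$ by a Markov kernel that maps $\mathbb W$ to $P_\Delta^{\otimes n}$;
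- (ii) $\big|\sqrt n\,\Sigma^{-1/2}(\Gamma_n-\gamma^0-\Delta\theta)-D\big|\le\eta$ with probability at least $1-\eta$.

When $\nu=\mathbb W$, the data are exactly i.i.d. For instance, $Z=-W$ and $\sigma=I$ give $D=2Z_1$.

For the lower bounds, we show that when $K$ has no cheap half-space cover, $D$ can be steered so that $\Gamma_n$ lands in the null set. The law $\nu$ then differs from $\mathbb W$ only by a drift too small to detect at level $\delta$.

## 6 An Example

Let all misses be independent, with a common threshold $\tau\le1/2$ and $v=\tau(1-\tau)$. Pipeline $M$ is the most expensive and has miss probabilities $\tau/2$. Every other miss probability is $\tau-\Delta$. Take $E=\{M\}$. Then $\kappa\ge\tau^2$ by Proposition 3.4(c), and

$$
K=\{x:\ \max_r x_{jr}>0\text{ for every }j<M\}.
$$

**Proposition 6.1.** In this example,

$$
\frac v{16}\Big(\log R+\frac{\log(1/\delta)}{M-1}\Big)\le\Lambda\le v\Big(\log R+\frac{\log(1/\delta)}{M-1}\Big).
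$$

If (1) is required only for i.i.d. laws, limiting power $1-\delta$ is attainable at $s=C_\delta\,v\sqrt{R/(M-1)}$.

Fix $\tau$ and $\delta$. With one constraint, pooling the competitors reduces the sample size to order $1/(M\Delta^2)$. With two constraints, every valid rule needs order $1/\Delta^2$ rounds, however many feasible competitors there are. The last claim of the proposition shows that this lower bound cannot be proved with i.i.d. nulls.

## 7 Conclusion

The rectangle of CC-SMCS can lose an unbounded factor. A union bound over suitable linear combinations recovers all that is recoverable, up to $O(1/\kappa)$.

The results have three limits. Validity is finite-sample, but the power statements take $\Delta\downarrow0$ for each fixed library. The upper bound is tuned to the instance and the horizon, so adaptation may cost more. Finally, we bound the probability of exclusion at time $n$, which covers permanent exclusion but not an earlier exclusion followed by re-entry. We also do not know whether $\kappa$ can be removed from Theorem 5.1(b).

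## Appendix A Proofs

Below, $G$ denotes a standard Gaussian vector in $\mathbb R^d$.

### A.1 The upper bound

*Proof of Theorem 5.1(a).* Choose $u\in(\Lambda,s/8)$ and a cover whose weights $\delta_k=e^{-u\rho_k^2}$, with $\rho_k=\rho(A_k)$, sum to less than $\delta$. Add $2d$ distant coordinate half-spaces, keeping the sum below $\delta$, so that the complement of $\bigcup_kA_k$ is bounded. Write

$$
A_k=\{x:\langle a_k,x-\theta\rangle\ge\rho_k\},\qquad a_k^\top\Sigma a_k=1,
$$

and use (2) with $\lambda_k=\rho_k\sqrt{2u/n}$. Expanding the logarithm and applying the central limit theorem gives, jointly in $k$,

$$
\sum_{i\le n}\log(1+y_k(X_i))-n\,y_k(\gamma^0+\Delta\theta)\ \Rightarrow\ \sqrt{2u}\,\rho_kN_k-u\rho_k^2,
$$

where each $N_k$ is standard normal. Also $n\lambda_k\Delta\to\rho_k\sqrt{2us}$. Hence $\gamma^0+\Delta x\in\mathcal C_n$ implies $\langle a_k,x-\theta\rangle<b_k$ for all $k$, where

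$$
b_k\Rightarrow(\sqrt{2u}\,\rho_k-N_k)/\sqrt s .
$$

With probability at least $1-\sum_k\delta_k$, every $-N_k$ is at most $\sqrt{2u}\,\rho_k$. Each limit is then at most $\rho_k\sqrt{8u/s}<\rho_k$. When all $b_k<\rho_k$, every such $x$ lies in a fixed bounded set disjoint from $K$, so the rule excludes $E$ for small $\Delta$. ∎

### A.2 The realization theorem

**Lemma A.1 (Side information).** Let $\mathcal G_t=\sigma(J_0,X_1,J_1,\dots,X_t,J_t)$, where the $J_t$ are random vectors that the rule does not see. For this filtration, a valid rule satisfies $\mathbb P(\mathcal M^\star(\Gamma_n)\subseteq\widehat{\mathcal S}_n)\ge1-\delta$.

*Proof.* Generate the variables in the order listed, each as a function of its predecessors and a fresh uniform variable. Let $U$ collect the uniforms used for the $J_t$. Given $U$, each $J_t$ is a function of $X_1,\dots,X_t$. Moreover, the law of $X_t$ given $(U,X_1,\dots,X_{t-1})$ equals its law given $\mathcal G_{t-1}$. So, conditionally on $U$, the vector $\Gamma_n$ is the one computed in the natural filtration. Apply validity given $U$ and average. ∎

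Write $\xi_t=\Sigma^{-1/2}(X_t-\gamma^0-\Delta\theta)$. The next lemma reveals the sum of a block in advance, yet leaves martingale noise that is asymptotically independent of the data.

**Lemma A.2 (Hidden shuffling).** Let $V$ have the form (3), and let $\ell\to\infty$ as $\Delta\downarrow0$. There are joint laws of $(X_1,\dots,X_\ell,J,N)$ such that:

- the $X_t$ are i.i.d. from $P_\Delta$;
- $J$ is finite-valued and determines $\sum_t\xi_t$;
- $N\sim\mathcal N(0,V)$ is independent of $(X_1,\dots,X_\ell)$;
- $\ell^{-1/2}\sum_{t\le\ell}\big(\xi_t-\mathbb E[\xi_t\mid J,X_1,\dots,X_{t-1}]\big)-N\to0$ in probability.

*Proof.* Fix an integer $b$ and first consider one cell of $b^2$ observations. Constants in $O(\cdot)$ may depend on $P_0$ and $H$, but not on $b$ or $\Delta$.

Draw labels $H_t$ independently from the conditional law of $H$ given $X=X_t$, defined arbitrarily outside the support of $P_0$. For each label, list the times carrying it in increasing order. Cut this list into consecutive groups of size $b$, using an independent uniform offset. Reveal all labels and offsets, the multiset of observations in each full group, and the observations in incomplete groups. This determines the cell sum.

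Put $z_t=\xi_t-\mathbb E[\xi_t\mid H_t]$. Given the revealed information, the full groups are in independent uniformly random orders. The conditional mean of the next value in a group is therefore the average of its remaining values. Hence the martingale sum over the cell is $m=\sum_tw_tz_t$. The weights vanish on incomplete groups, and on a full group they form the vector

$$
w=\sum_{i=1}^b\Big(e_i-\frac1{b-i+1}\sum_{j\ge i}e_j\Big).
$$

The summands are orthogonal and each has coordinate sum zero. Thus $\sum_jw_j=0$ and $|w|^2=b-\sum_{i\le b}1/i$.

Given the labels and offsets, the $z_t$ are independent and centered. Consequently, as $\Delta\downarrow0$,

$$
b^{-2}\operatorname{Cov}(m)\to V+O(b^{-1}\log b).
$$

Now average $w_t$ over the offset. The average is zero except at the first and last $b$ times of each list, where its absolute value is at most 1. Therefore $\bar m=\mathbb E[m\mid\text{cell data}]$ satisfies $\mathbb E|\bar m|^2=O(b)$.

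Concatenate $\lfloor\ell/b^2\rfloor$ independent cells and reveal the leftover observations. The sum of the $\bar m$, divided by $\sqrt\ell$, has second moment $O(1/b)$. Given the data, the vectors $m-\bar m$ are independent, centered and bounded. By the law of large numbers, their total conditional covariance divided by $\ell$ converges in probability to $V+O(b^{-1}\log b)$.

Apply Lindeberg's theorem conditionally on the data, and then let $b\to\infty$ sufficiently slowly. The conditional law of the normalized martingale sum converges in probability to $\mathcal N(0,V)$ in the Prokhorov metric. For each value of the data, Strassen's coupling theorem supplies $N$ with conditional law exactly $\mathcal N(0,V)$ and with the required closeness. This $N$ is independent of the data. ∎

*Proof of Theorem 5.3.* Fix an integer $p$, and put $t_j=j/p$ and $\ell=\lfloor n/p\rfloor$. We use $p$ blocks of length $\ell$. Leftover observations are drawn independently from $P_\Delta$ without side information.

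*The data.* Let $g_1$ be an independent standard Gaussian vector, and put

$$
g_j=\sqrt p\,(Z_{t_{j-1}}-Z_{t_{j-2}}),\qquad 2\le j\le p .
$$

By the central limit theorem, the normalized i.i.d. block sum $S=\ell^{-1/2}\sum_t\xi_t$ can be coupled with $G$ so that $S-G\to0$ in probability. Draw $S_j$ from the conditional law of $S$ given $G=g_j$. Then draw block $j$ from $P_\Delta^{\otimes\ell}$ conditioned on $S=S_j$. Under $\mathbb W$ the $g_j$ are independent standard Gaussians, which proves (i).

*The filtration.* Since $\mathcal V$ is compact, there is a finite set of matrices of the form (3) from which we can select $V_j$, as a function of $\sigma_{t_{j-1}}$, with $\|V_j^{1/2}-\sigma_{t_{j-1}}\|\le1/p$. Put

$$
N_j=V_j^{1/2}\sqrt p\,(W_{t_j}-W_{t_{j-1}}).
$$

Draw $J^{(j)}$ from the conditional law of $J$ in Lemma A.2, for $V=V_j$, given the block data and $N=N_j$.

Let $\mathcal P_j$ be generated by $g_1,\dots,g_j$, by $V_1,\dots,V_j$, and by the data and side information of earlier blocks. During block $j$, the filtration consists of $\mathcal P_j$, $J^{(j)}$ and the observations so far. It has the form required by Lemma A.1.

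Block $j$ uses $Z$ only up to time $t_{j-1}$. Hence $W_{t_j}-W_{t_{j-1}}$ is independent of $\mathcal P_j$ together with the data of block $j$. Given $\mathcal P_j$ and $S_j$, the triple consisting of the block, $J^{(j)}$ and $N_j$ therefore has the law in Lemma A.2 conditioned on $S=S_j$. Since $J$ determines $S$, the one-step conditional means are exactly those of that lemma.

*The limit.* It follows that

$$
\ell^{-1/2}\sum_{t\in\text{block }j}\mathbb E[\xi_t\mid\mathcal G_{t-1}]-(g_j-N_j)\to0
$$

in probability. Indeed, for each of the finitely many values of $V_j$, the probability of an error above a fixed size is a function of $g_j$ whose Gaussian integral tends to zero. The law of $g_j$ is absolutely continuous and does not depend on $\Delta$, so the integral against that law also tends to zero.

Summing over blocks gives, in probability,

$$
\sqrt n\,\Sigma^{-1/2}(\Gamma_n-\gamma^0-\Delta\theta)\to p^{-1/2}g_1+Z_{1-1/p}-\sum_{j=1}^pV_j^{1/2}(W_{t_j}-W_{t_{j-1}}).
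$$

The right side tends to $D$ in probability as $p\to\infty$. Taking $p$ large proves (ii). ∎

We use the theorem through the following consequence. Suppose

$$
\mathbb P\big(\theta+s^{-1/2}\Sigma^{1/2}D\in\operatorname{int}K\big)\ge1-\alpha. \tag{4}
$$

For a valid rule, let $\psi(z)$ be the probability that it excludes $E$ at time $n$ when the kernel in (i) is applied to the path $z$. Let $\eta\downarrow0$ slowly with $\Delta$. By (ii) and (4), $E$ contains an optimizer with probability at least $1-\alpha-o(1)$. Lemma A.1 now gives, uniformly over valid rules,

$$
\int\psi\,d\nu\le\delta+\alpha+o(1),\qquad
\int\psi\,d\mathbb W=\mathbb P_{P_\Delta}(\widehat{\mathcal S}_n\cap E=\varnothing). \tag{5}
$$

### A.3 Attainable covariances

**Lemma A.3.** Every symmetric $V$ with $(1-\kappa/40)I\preceq V\preceq I$ belongs to $\mathcal V$.

*Proof.* Since $4\pi^2<40$, Definition 3.3 gives $L$ with $LL^\top/(4\pi^2)\succeq\kappa\Sigma/40$. Let $\omega$ have independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$, and let $\varphi$ be its joint density. Draw conditionally independent signs with means $\omega_i$. They are marginally independent and fair, so we can generate $X\sim P_0$ from them with $\mathbb E[X\mid\omega]=\gamma^0+L\omega$.

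The coordinate scores of $\varphi$ are independent and centered, with variance $\pi^2$. Hence $\int|\partial_e\varphi|\le\pi$ for every unit vector $e$.

Let $\mathcal H$ be the closure of the set of matrices $\operatorname{Cov}(\mathbb E[\omega\mid H])$, where $H$ is a finite-valued randomized function of $\omega$. It is convex, because an independent coin included in $H$ can choose between two such functions. We claim that

$$
\mathcal H\supseteq\{S:0\preceq S\preceq I/(4\pi^2)\}. \tag{6}
$$

By separation, it suffices to find, for each symmetric $Q$, some $S\in\mathcal H$ with $\operatorname{tr}(QS)\ge\operatorname{tr}(Q_+)/(4\pi^2)$.

Let $z_1,z_2,\dots$ be the coordinates of $\omega$ in an orthonormal eigenbasis of $Q$, ordered so that exactly the first $a$ eigenvalues are nonpositive. For $i>a$, let $m_i$ be a conditional median of $z_i$ given $z_1,\dots,z_{i-1}$, and put $H_i=\operatorname{sign}(z_i-m_i)$. Each $H_i$ is a fair sign independent of the preceding coordinates. Thus $H=(H_i)_{i>a}$ is independent of $(z_1,\dots,z_a)$, and $\mathbb E[z_i\mid H]=0$ for $i\le a$.

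For $i>a$, let $h_i$ be the supremum of the conditional density of $z_i$ given the preceding coordinates. A compactly supported $C^1$ function on the line is bounded by half the integral of its absolute derivative. Marginalization does not increase that integral, so $\mathbb Eh_i\le\pi/2$. A density bounded by $h$ has mean absolute deviation at least $1/(4h)$ about any point. Jensen's inequality gives

$$
\mathbb E[z_iH_i]=\mathbb E|z_i-m_i|\ge\mathbb E\frac1{4h_i}\ge\frac1{2\pi}.
$$

Therefore $\operatorname{Var}(\mathbb E[z_i\mid H])\ge1/(4\pi^2)$, which proves (6).

Finally, let $L^+$ be the pseudoinverse of $L$, and put $S=L^+\Sigma^{1/2}(I-V)\Sigma^{1/2}(L^+)^\top$. Then $0\preceq S\preceq I/(4\pi^2)$ and $\Sigma-LSL^\top=\Sigma^{1/2}V\Sigma^{1/2}$. The lemma follows from (6) and the identity

$$
\mathbb E[\operatorname{Cov}(X\mid H)]=\Sigma-L\operatorname{Cov}(\mathbb E[\omega\mid H])L^\top. \qquad∎
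$$

### A.4 A cover or a coupling

We use two published results.

- **Median inequality** (Kwapień, 1994). If $f$ is convex and $f(G)$ is integrable, then $\mathbb P(f(G)\le\mathbb Ef(G))\ge1/2$.
- **Majorizing measure theorem** (Talagrand, 2021, Theorem 2.10.1). There is a universal $L_0$ with the following property. Every finite $T\subset\mathbb R^d$ admits maps $\pi_j:T\to T$, $j\ge0$, with $|\pi_j(T)|\le2^{2^j}$ and
$$\max_{a\in T}\sum_j2^{j/2}|a-\pi_j(a)|\le L_0\,\mathbb E\max_{a\in T}\langle a,G\rangle.$$

**Lemma A.4.** There is a universal $C_0$ such that, with $r=\sqrt{\log(1/\delta)}$, every $F\subseteq\mathbb R^d$ satisfies at least one of the following.

- (a) Finitely many closed half-spaces, at Euclidean distances $\rho_k$ from the origin, cover $\overline F$ and satisfy $\sum_ke^{-C_0\rho_k^2}\le\delta$.
- (b) There are finitely many $y_i\in F$ and $x_i,v_i\in\mathbb R^d$, with $|x_i-y_i|<r$, such that the functions
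$$f_i(g)=\frac{e^{\langle v_i,g-x_i\rangle}}{\sum_je^{\langle v_j,g-x_j\rangle}}$$
satisfy $\mathbb E[(G-x_i)f_i(G)]=0$ for every $i$.

*Proof.* Assume that $F$ is nonempty and (b) fails. Note that $r>1$.

*Step 1: a large convex set far from $F$.* Let $(x_i)$ be dense in the open $r$-neighborhood of $F$. For each $N$, a critical point of

$$
(v_1,\dots,v_N)\mapsto\mathbb E\log\sum_{i\le N}e^{\langle v_i,G-x_i\rangle}
$$

would give (b). So this function is not coercive. It dominates the continuous, positively homogeneous function $\mathbb E\max_i\langle v_i,G-x_i\rangle$, which must therefore be nonpositive at some $v\ne0$. Every $v_i$ is then nonzero. Otherwise the maximum would be nonnegative, and positive with positive probability.

By the median inequality, the closed convex set

$$
C_N=\{g:\langle v_i,g-x_i\rangle\le0\text{ for all }i\le N\}
$$

has Gaussian measure at least $1/2$. In particular it contains $0$. None of $x_1,\dots,x_N$ lies in its interior.

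By Blaschke selection, a subsequence converges on every centered ball to a closed convex set $C\ni0$ of Gaussian measure at least $1/2$. Each interior point of $C$ is eventually interior to $C_N$, so $\operatorname{int}C$ contains no $x_i$. By density, $\operatorname{dist}(C,\overline F)\ge r$.

*Step 2: separating vectors.* For $y\in\overline F$, choose a unit vector $e$ with $\langle e,y\rangle\ge h+r$, where $h=\sup_{g\in C}\langle e,g\rangle\ge0$. Then $a=e/(h+r/2)$ satisfies

$$
|a|\le2/r,\qquad\langle a,y\rangle>1,\qquad\langle a,g\rangle\le1\ \text{ on }C .
$$

Cover the exterior of a large cube by $2d$ half-spaces of total weight at most $\delta/2$. By compactness, a finite set $T$ of the vectors $a$ serves all points of $\overline F$ in the cube. The variable $\max_{a\in T}\langle a,G\rangle$ has a median at most 1. Its variance is at most $4/r^2$ by the Gaussian Poincaré inequality. Its mean is therefore at most 3.

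*Step 3: chaining.* Take the maps $\pi_j$ for $T$, and let $j_0$ be least with $2^{j_0}\ge r^2$. Write $a=\sum_{j\ge j_0}w_j$, where $w_{j_0}=\pi_{j_0}(a)$ and $w_j=\pi_j(a)-\pi_{j-1}(a)$ for $j>j_0$. The sum is finite, and

$$
\sum_{j\ge j_0}2^{j/2}|w_j|\le2\sqrt2+3(1+\sqrt2)L_0=:L_1 .
$$

If $\langle a,y\rangle>1$, then $\langle w_j,y\rangle>2^{j/2}|w_j|/L_1$ for some $j$. This places $y$ in a half-space at distance $2^{j/2}/L_1$ from the origin. Level $j$ contributes at most $4^{2^j}$ such half-spaces. With $C_0=4L_1^2$, their total weight is at most

$$
\sum_{j\ge j_0}4^{2^j}e^{-4\cdot2^j}\le\sum_{j\ge j_0}e^{-2\cdot2^j}\le2\delta^2\le\delta/2 .
$$

This proves (a). ∎

### A.5 The lower bounds

**Lemma A.5.** Let $0<\epsilon\le1/12$ and $0<2C_0s'<\epsilon\Lambda$. There are $W$, $Z$ and $\sigma$ as in Theorem 5.3, with the condition $\sigma_t^2\in\mathcal V$ replaced by $(1-\epsilon)I\preceq\sigma_t\preceq I$, such that

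$$
\theta+(s')^{-1/2}\Sigma^{1/2}D\in\operatorname{int}K\quad\text{almost surely}.
$$

Moreover, every measurable $\psi$ with values in $[0,1]$ satisfies

$$
\int\psi\,d\mathbb W\le\delta^{-1/8}\Big(\int\psi\,d\nu\Big)^{3/4}. \tag{7}
$$

*Proof.* Apply Lemma A.4 to $F=\sqrt{2s'/\epsilon}\;\Sigma^{-1/2}(\operatorname{int}K-\theta)$. Alternative (a) would give $\Lambda\le2C_0s'/\epsilon$, so (b) holds. The $f_i$ sum to one, and each $\log f_i$ is smooth and concave with bounded gradient.

Let $U$ be a Brownian motion on $[0,1]$, and draw a label $\iota$ with $\mathbb P(\iota=i\mid U)=f_i(U_1)$. Put

$$
u_i(t,x)=\nabla_x\log\mathbb Ef_i(x+\sqrt{1-t}\,G).
$$

Reveal $\iota$ at time zero. By Girsanov's theorem, $W_t'=U_t-\int_0^tu_\iota(q,U_q)\,dq$ is a Brownian motion in the enlarged filtration.

Gaussian integration by parts and (b) give $u_i(0,0)=x_i$. The backward heat equation and Itô's formula give $du_\iota(t,U_t)=\nabla u_\iota(t,U_t)\,dW'_t$. Integrating,

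$$
U_\epsilon=\epsilon x_\iota+\int_0^\epsilon\big(I+(\epsilon-t)\nabla u_\iota(t,U_t)\big)\,dW'_t. \tag{8}
$$

Convolution preserves log-concavity, so $\nabla u_i\preceq0$. Differentiating the Gaussian kernel shows that $\nabla u_i+(1-t)^{-1}I$ is a positive multiple of a covariance matrix. Since $(\epsilon-t)/(1-t)\le\epsilon$, the integrand in (8) lies between $(1-\epsilon)I$ and $I$.

For $t\le1/2$, set $Z_t=U_{2\epsilon t}/\sqrt{2\epsilon}$ and $W_t=W'_{2\epsilon t}/\sqrt{2\epsilon}$, and let $\sigma_t$ be that integrand at time $2\epsilon t$. For $t>1/2$, continue $W$ with independent increments and set

$$
\sigma_t=I,\qquad dZ_t=\sqrt{2\epsilon}\,(y_\iota-x_\iota)\,dt+dW_t .
$$

By (8), $D=\sqrt{\epsilon/2}\,y_\iota$, which gives the first claim.

Without the drift on $(1/2,1]$, the law of $Z$ would be exactly $\mathbb W$. That drift has squared Cameron–Martin norm $\epsilon|y_\iota-x_\iota|^2\le\frac1{12}\log(1/\delta)$. Hence $\nu\ll\mathbb W$, and the likelihood ratio that removes the drift has $L^4$ norm at most $\exp\{\frac32\cdot\frac1{12}\log(1/\delta)\}=\delta^{-1/8}$. Hölder's inequality gives (7). ∎

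If (4) holds with $\alpha\le\delta/4$ for a process $Z$ satisfying (7), then (5) gives

$$
\beta(s)\le(5/4)^{3/4}\delta^{5/8}\le\sqrt\delta, \tag{9}
$$

because $(5/4)^6<4\le1/\delta$.

*Proof of Theorem 5.1(b).* Take $\epsilon=\kappa/80$, $s'=s$ and $c\le1/(160C_0)$ in Lemma A.5. Then $(1-\kappa/40)I\preceq\sigma_t^2\preceq I$, so $\sigma_t^2\in\mathcal V$ by Lemma A.3. Theorem 5.3 applies, (4) holds with $\alpha=0$, and (9) concludes the proof. ∎

*Proof of Theorem 5.2.* Take $s'=4s$ and $\epsilon=9C_0s/\Lambda$ in Lemma A.5. Since $\Lambda\le\Lambda_\square$, we have $\epsilon\le9C_0c\le1/12$ for small $c$. The lemma gives

$$
x:=\theta+\tfrac12s^{-1/2}\Sigma^{1/2}D\in\operatorname{int}K .
$$

Apply Theorem 5.3 with the same $Z$ and $W$, but with the constant matrix $I$ in place of $\sigma$. The point appearing in (4) becomes $2x-\theta+e$, where

$$
e=s^{-1/2}\Sigma^{1/2}\int_0^1(\sigma_t-I)\,dW_t .
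$$

The pipelines in $E$ have no tight coordinates, so the cone $K$ is increasing in the tight coordinates and does not depend on the others. Thus $2x-\theta+e\in\operatorname{int}K$ whenever $e_i\ge-\zeta$ for all $i$.

Each $e_i$ is the terminal value of a continuous martingale with quadratic variation at most $\epsilon^2\bar v/s$. The failure probability is therefore at most

$$
d\exp\Big(-\frac{s\zeta^2}{2\epsilon^2\bar v}\Big)\le d\exp\Big(-\frac{\log(d/\delta)}{162\,C_0^2\,c}\Big)\le\frac\delta4
$$

for small $c$. Now use (9). ∎

*Sharpness of the constant 8.* Take the example of Section 6 with $M=2$. Coordinate half-spaces give $\Lambda\le v\log(R/\delta)$. Let $s=av\log R$ with $a<8$, and apply Theorem 5.3 with $Z=-W$ and $\sigma=I$. Then $\nu=\mathbb W$ and $D=2Z_1$.

The event in (4) says that the maximum of $R$ independent standard normals exceeds $\sqrt{(a/4)\log R}$. Its probability tends to one as $R\to\infty$, so (5) gives $\beta(s)\le\delta+o(1)$. For every $a'<a$ we have $s>a'\Lambda$ when $R$ is large. Hence Theorem 5.1(a) fails with $a'$ in place of 8. ∎

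### A.6 The examples

*Proof of Proposition 3.4.* For (a), give $X$ the conditional density $1+t\langle\varepsilon,\Sigma^{-1/2}(x-\gamma^0)\rangle$ with respect to $P_0$, where $t>0$ is small. Then $L=t\Sigma^{1/2}$. For (b), concatenate independent couplings.

For (c), let $U$ be the regime and $p(U)$ the vector of conditional miss probabilities. Let $\chi$ be a vector of orthonormal functions spanning the centered functions of $U$, so that $|\chi|^2\le1/\pi_0$. Given signs $\varepsilon'$, tilt the law of $U$ by the nonnegative factor $1+\sqrt{\pi_0/q}\,\langle\varepsilon',\chi(U)\rangle$. Given further signs $\varepsilon''$, draw independent misses with probabilities $p_i(U)+\eta\varepsilon_i''$. The marginal law is $P_0$, and

$$
LL^\top=(\pi_0/q)\operatorname{Cov}(p(U))+\eta^2I,\qquad\Sigma\preceq\operatorname{Cov}(p(U))+I/4. \qquad∎
$$

*Proof of Proposition 6.1.* Put $m=M-1$. The $R^m$ half-spaces $\{\sum_{j\le m}x_{j,r(j)}\ge0\}$ cover $K$, and each has $\rho^2=m/v$. This gives the upper bound.

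Raising one coordinate of $\theta$ per competitor to zero gives a point of $\overline K$ at squared distance $m/v$. Some half-space of any cover contains it, so $\Lambda\ge v\log(1/\delta)/m$.

For $R\ge2$, let $Y$ have independent competitor blocks $e_r-e_{r'}$, where $(r,r')$ is a uniform ordered pair of distinct indices, and let its last block be zero. Then $\theta+Y\in\overline K$. For one block and $\lambda\in\mathbb R^R$, put $b=\sqrt2|\lambda|$. The variable $\lambda_r-\lambda_{r'}$ is symmetric, bounded by $b$, and has variance at most $2b^2/R$. Hence

$$
\mathbb Ee^{\lambda_r-\lambda_{r'}}\le\min\Big\{e^b,\ 1+\frac2R(\cosh b-1)\Big\}\le e^{b^2/\log R}.
$$

For the last step, use the first term when $b\ge\log R$. Otherwise use the monotonicity of $(\cosh b-1)/b^2$ and $(1-1/R)^2\le\log R$.

Chernoff's bound now gives $\mathbb P(\theta+Y\in A)\le\exp\{-v\rho(A)^2(\log R)/8\}$ for every half-space $A$. These probabilities sum to at least one over any cover, so $\Lambda\ge v(\log R)/8$. Averaging the two lower bounds gives the stated one.

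For the last claim, exclude pipeline $M$ at time $n$, and at no other time, when both of the following hold:

- the empirical law is within $n^{-1/4}$ of $P_\Delta$ in total variation;
- $\frac nv\sum_{j\le m,\,r}(\overline X_{jr}+\Delta)^2\le mR+\sqrt{2mR/\delta}$, where $\overline X$ is the sample mean.

Under $P_\Delta$, the statistic tends to $\chi^2_{mR}$, and Chebyshev's inequality gives limiting power at least $1-\delta$.

Consider any convergent sequence of i.i.d. laws under which $M$ is optimal. If the limit is not $P_0$, the first condition fails with probability tending to one. Otherwise, along subsequences, the statistic either diverges or tends to a noncentral $\chi^2_{mR}$ with noncentrality $\mu\ge sm/v$. That law has mean $mR+\mu$ and variance $2mR+4\mu$. For $sm/v\ge C_\delta\sqrt{mR}$, Chebyshev's inequality bounds the limiting exclusion probability by $\delta/2$. By compactness, the rule satisfies (1) for all i.i.d. laws once $\Delta$ is small. ∎
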